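# When One Infection Curve Reveals the Contamination of an Infrastructure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the layered networked susceptible-infected-water-susceptible (SIWS) model, in which a disease spreads among $n$ population groups and $m$ infrastructure nodes. We ask whether the infection curve of one group determines the initial contamination of the whole infrastructure. We assume that the rates are known, the measurement is exact, no group is fully infected initially, and every group has a transmission path to the measured one. First, for known initial infection levels, we show that every contamination is determined up to finitely many possibilities if, and only if, the infrastructure passes a Kalman rank test. The same test is necessary when all groups are measured. The result holds for all values of the rates, and $4mn^3$ derivatives of the curve suffice. Second, when the test is passed, the number of possibilities for almost every contamination is at most the order of a finite group of symmetries of the infrastructure. In the absence of such symmetries, almost every contamination is therefore determined uniquely. Third, if the exposure profiles of the groups are linearly independent over the rationals, the same test decides local weak observability of the full state at almost every contamination.

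*Index Terms:* Epidemic processes, infrastructure networks, nonlinear observability, sensor placement.

## I. Introduction

Contamination of a water supply is often noticed only after people fall ill. Health officials must then work backwards, from the sickness levels of a few monitored communities to the state of a large distribution network. It is therefore important to know how much these measurements can reveal.

Water compartments were added to the SIR model in [1]. Paré, Janson, Gracy, Liu, Sandberg, and Johansson [2], extending [3], coupled a networked SIS model to a network of such compartments. They asked when the initial contamination can be recovered from infection levels, using as few sensors as possible. They expressed the answer through the rank condition of Hermann and Krener [4], and derived an explicit sufficient condition [2, Proposition 6]. That condition needs at least as many measurements as there are groups, and at least as many groups as infrastructure nodes. Explicit conditions for partial measurements were left open. (We use the numbering of the arXiv version. The journal version considers the reverse task of estimating sickness from pathogen levels.)

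Several related tools are available. Sensor selection and observer design for epidemics are studied in [5], [6], and source detection is surveyed in [7]. Graph-based methods [8]–[11] and embedding theorems [12] concern generic weights or generic outputs. Algebraic tests [13] decide local observability of one given system at a generic state. None of these gives a guarantee for all networks with equal or binary rates, such as those simulated in [2]. Such networks can have repeated eigenvalues and symmetries, which are known to obstruct observability [14], [15]. For linear systems, even finding the fewest nodes to measure is NP-hard [16].

We show that the SIWS model behaves much better than its linearization. A group exposed to heavy contamination loses its susceptible members at a rate set by that contamination. This rate appears as an exponent in the signal that reaches the sensor. The signals travel along paths of positive weight, so their leading terms cannot cancel.

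*Paper Contributions:* Suppose that the rates are known, no group is fully infected initially, and every group has a path to a measured group. Our contributions are the following.

(i) For known initial infection levels, one sensor determines every contamination up to finitely many possibilities if, and only if, the infrastructure passes a Kalman test. No rates and no contaminations are excluded; see Theorem 1.

(ii) When the test is passed, the remaining ambiguity is bounded, for almost every contamination, by the symmetries of the infrastructure; see Theorem 2. One explicitly weighted sum of infection levels removes this ambiguity; see Corollary 1.

(iii) If the exposure profiles are rationally independent, the same test decides local weak observability of the full state from one sensor, at almost every contamination; see Theorem 3.

The proofs use classical devices: expansions in iterated integrals [17], Wronskian bounds on zeros, WKB-type expansions [18], and Gauss norms [19]. The idea of studying a hidden network through its complexified output appears in Fefferman's work on neural networks [20].

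*Paper Organization:* Section II presents the model and the problems. Section III states the results, Section IV gives examples, and Section V concludes. The Appendix contains the proofs.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for the all-ones vector. For vectors, $a\ge b$ and $a\gg b$ are the weak and strict entrywise inequalities. A matrix is Metzler if its off-diagonal entries are nonnegative. The coefficient of $t^K$ in a series $f$ is $[t^K]f$, and $\int f$ is the antiderivative vanishing at $0$. "Almost every" refers to Lebesgue measure.

## II. The Model

### A. The layered networked SIWS model

Let $x_i$ be the infected fraction of group $i\in[n]$, and $w_j$ the pathogen concentration at infrastructure node $j\in[m]$. The model of [2], with a scalar measurement, is

$$
\begin{aligned}
\dot x&=-Dx+(I-\operatorname{diag}(x))(Bx+B_ww),\\
\dot w&=Aw+C_wx,\qquad y=c^\top x,
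\end{aligned}\tag{1}
$$

with initial state $(x^0,w^0)$. Here $D=\operatorname{diag}(\delta_i)$ contains the healing rates. The matrix $A$, denoted $A_w-D_w$ in [2], describes flow and decay of the pathogen. We call the $k$th row $b_k$ of $B_w$ the *exposure profile* of group $k$.

Number the infrastructure nodes $n+1,\dots,n+m$, and set

$$
G=\begin{bmatrix}B&B_w\\ C_w&A\end{bmatrix}.
$$

The network has an edge from $j$ to $i\ne j$ when $G_{ij}>0$. Group $i$ is *measured* if $c_i>0$. A sensor on a single group corresponds to a coordinate vector $c$.

### B. Problem Statements

Fix $x^0$. Each derivative $y^{(K)}(0;w^0)$ is a polynomial in $w^0$. Define

$$
\mathcal F(w^0)=\{w'\in\mathbb C^m:\ y^{(K)}(0;w')=y^{(K)}(0;w^0)\text{ for all }K\}.
$$

We call its elements *competitors* of $w^0$, including $w^0$ itself. By analyticity, $\mathcal F(w^0)$ contains every physical contamination whose output agrees with that of $w^0$ on some time interval. We study three questions.

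(i) When is $\mathcal F(w^0)$ finite?

(ii) When is $\mathcal F(w^0)=\{w^0\}$?

(iii) When can $x^0$ also be recovered, at least locally?

### C. Positivity Assumptions

**Assumption 1.** The matrices $D,B,B_w,C_w$ are nonnegative, $A$ is Metzler, $c\ge0$, $c\ne0$, and $x^0\in[0,1)^n$.

**Assumption 2.** Every group has a directed path, through either layer, to a measured group.

Assumption 2 holds for every choice of sensor when the network is strongly connected, as it is in the stability theorems of [2].

## III. Observability Problem

Recall that the pair $(A,B_w)$ is *observable* if the rows $b_kA^j$, for $k\in[n]$ and $0\le j<m$, have rank $m$. If it is not, there is a real $\omega\ne0$ with $B_we^{At}\omega\equiv0$. Adding any multiple of $e^{At}\omega$ to $w(t)$ then leaves all of $x(t)$ unchanged. Observability of the pair is thus necessary even when every group is measured separately.

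### A. Recovery up to Finitely Many Possibilities

Our first result says that this necessary condition already suffices for one sensor.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $K_0=4mn^3$. If $(A,B_w)$ is observable, then for every $w^0\in\mathbb C^m$ the equations

$$
y^{(K)}(0;w')=y^{(K)}(0;w^0),\qquad 1\le K\le K_0,\tag{2}
$$

have at most $K_0^m$ solutions $w'\in\mathbb C^m$. In particular, $\mathcal F(w^0)$ is finite. If $(A,B_w)$ is not observable, every $\mathcal F(w^0)$ contains a line.

*Proof:* The second assertion was shown above. The first is proved in the Appendix. $\square$

Theorem 1 settles Question (i). Beyond Assumption 2, the criterion does not depend on the contact network, the healing rates, the shedding rates, or the location of the sensor. It also allows $m>n$.

**Remark 1.** Theorem 1 decides Question (i) for any output $Cx$ with $C\ge0$, $C\ne0$, even without Assumption 2. Put $c=C^\top\mathbf 1$, and let $U$ be the set of groups with a path to a measured group. The criterion is observability of $A$ with the rows $b_k$, $k\in U$. It is necessary because, by (3) below, the output depends on $w^0$ only through $b_ke^{At}w^0$, $k\in U$. It is sufficient by Theorem 1, after the groups outside $U$ are deleted.

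### B. Uniqueness and Symmetry

Let $\mathcal C=\{w\in\mathbb R^m:B_ww\ge0\}$. A *symmetry of the infrastructure* is a real $m\times m$ matrix $R$ of finite order such that

$$
RA=AR\qquad\text{and}\qquad R\,\mathcal C=\mathcal C .
$$

Let $n_e\le n$ be the number of extreme rays of the cone generated by the exposure profiles.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $(A,B_w)$ be observable. There is a finite group $\mathcal G$ of symmetries of the infrastructure such that, for almost every $w^0\in\mathbb R^m$,

$$
\#\mathcal F(w^0)\le\#\mathcal G\le n_e!.
$$

In particular, if the identity is the only symmetry, then $y$ determines almost every $w^0$ uniquely.

*Proof:* Deferred to the Appendix. $\square$

For instance, suppose that each group draws from one infrastructure node and each such node serves some group. Then $(A,B_w)$ is observable and $\mathcal C$ is the nonnegative orthant. A symmetry $R\ne I$ is a scaled permutation matrix, and it induces a nontrivial automorphism of the directed graph of $A$. If that graph has no such automorphism, any sensor satisfying Assumption 2 determines almost every contamination uniquely, whatever the rates.

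Symmetry can also be defeated by the design of the measurement.

**Corollary 1.** Let Assumption 1 hold, let $(A,B_w)$ be observable, and let $c\gg0$. Suppose that the numbers $\sum_{k:\,b_k=b}c_k(1-x_k^0)$ are different for different nonzero profiles $b$. Then $y$ determines almost every $w^0$ uniquely.

*Proof:* Deferred to the Appendix. $\square$

### C. Unknown Initial Infection Levels

We turn to Question (iii). The *rank condition* holds at a state if the gradients of $y^{(K)}(0)$, $K\ge0$, with respect to $(x^0,w^0)$ have rank $n+m$. It implies local weak observability at that state [4, Theorem 3.1].

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that either

(a) the exposure profiles are linearly independent over $\mathbb Q$; or

(b) the exposure profiles are pairwise distinct and $c\gg0$.

If $(A,B_w)$ is observable, then the rank condition holds at $(x^0,w^0)$ for almost every $w^0$. Otherwise, (1) is not locally weakly observable at any state with $w^0\gg0$.

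*Proof:* The second assertion follows from the first paragraph of this section. The first is proved in the Appendix. $\square$

The theorem includes $x^0=0$, the case posed in [2]. Condition (a) holds if each group draws from its own service connection. It also holds for almost all values of the nonzero entries of $B_w$, for any zero pattern without a zero row.

## IV. Examples

**Example 1 (a star).** Let a hub group be in mutual contact with $m$ leaf groups. Leaf $k$ draws from, and sheds into, its own tank $k$. All these rates equal one, and $D=I$, $A=-I$, $x^0=0$.

In the linearization at the healthy state, a contamination $w^0\perp\mathbf 1$ leaves the hub at zero. The leaves follow $\varphi(t)w^0$ for one scalar function $\varphi$. The linearized model therefore needs at least $m-1$ scalar outputs to determine $w^0$, even up to finitely many possibilities.

In the model (1), measure only the hub. Permuting the entries of $w^0$ does not change the output. Since $n_e=m$, Theorem 2 shows that these $m!$ permutations are the only competitors of almost every $w^0$. The bound $n_e!$ is thus attained. By Corollary 1, a single sum with distinct positive weights determines almost every $w^0$ uniquely.

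**Example 2 (role of the hypotheses).** Let groups 1 and 2 have equal healing rates, equal rows of $G$, and equal columns of $G$. If $x^0=0$, the signed output $x_1-x_2$ vanishes identically. Hence Theorem 1 needs $c\ge0$. If $c_1=c_2$, the output depends on $x_1^0$ and $x_2^0$ only through their sum. Hence Theorem 3 needs some hypothesis that separates the groups.

## V. Conclusion

For known initial infection levels, and under Assumptions 1 and 2, one sensor determines the contamination up to finitely many possibilities exactly when sensors on all groups do. For almost every contamination, the remaining ambiguity is bounded by the symmetries of the infrastructure. For rationally independent exposure profiles, the same Kalman test governs local weak observability of the full state.

These results concern exact data. Noise can be strongly magnified when distant nodes are reconstructed [11], and we give no error bounds. Two other problems remain open. One is to determine the exact number of competitors when the infrastructure is symmetric but the contact network is not. The other is to characterize full-state observability when neither hypothesis of Theorem 3 holds.

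## References

[1] J. H. Tien and D. J. D. Earn, "Multiple transmission pathways and disease dynamics in a waterborne pathogen model," *Bull. Math. Biol.*, 2010.

[2] P. E. Paré, A. Janson, S. Gracy, J. Liu, H. Sandberg, and K. H. Johansson, "Multi-layer SIS model with an infrastructure network," arXiv:2109.09493; revised version in *IEEE Trans. Control Netw. Syst.*, 2023.

[3] P. E. Paré, J. Liu, H. Sandberg, and K. H. Johansson, "Multi-layer disease spread model with a water distribution network," *Proc. IEEE CDC*, 2019.

[4] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, 1977.

[5] A. Alaeddini and K. A. Morgansen, "Optimal disease outbreak detection in a community using network observability," *Proc. ACC*, 2016.

[6] M. U. B. Niazi and K. H. Johansson, "Observer design for the state estimation of epidemic processes," arXiv:2207.11977.

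[7] X.-X. Zhan *et al.*, "Source detection in complex networks: Observability, identifiability, and inference frameworks," arXiv:2611.34652.

[8] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, 1974.

[9] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Observability of complex systems," *PNAS*, 2013.

[10] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *PNAS*, 2022.

[11] T. Berry and T. Sauer, "Reconstruction of network dynamics from partial observations," arXiv:2404.13088.

[12] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, 1981.

[13] A. Sedoglavic, "A probabilistic algorithm to test local algebraic observability in polynomial time," *J. Symbolic Comput.*, 2002.

[14] A. J. Whalen, S. N. Brennan, T. D. Sauer, and S. J. Schiff, "Observability and controllability of nonlinear networks: The role of symmetry," *Phys. Rev. X*, 2015.

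[15] A. Mesbahi, J. Bu, and M. Mesbahi, "Nonlinear observability via Koopman analysis: Characterizing the role of symmetry," arXiv:1904.08449.

[16] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[17] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, 1981.

[18] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*. Wiley, 1965.

[19] S. Bosch, U. Güntzer, and R. Remmert, *Non-Archimedean Analysis*. Springer, 1984.

[20] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoam.*, 1994.

[21] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

## Appendix

Throughout, Assumptions 1 and 2 hold and $(A,B_w)$ is observable.

### Proof of Theorem 1

We need three lemmas. The first describes how the exposure of a distant group first enters the output.

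The *level* $d_i$ of node $i$ is the length of a shortest path from $i$ to a measured group. By observability, every infrastructure node has a path to some group. Hence all levels are finite and less than $n+m$.

Put $s=\mathbf 1-x$, $v=e^{At}w^0-w$, and $\zeta=(s,v)$. Let $\Phi(t)=\int e^{At}$ and $P_i=b_i\Phi(t)w^0$, with $b_i=0$ for $i>n$. With $r=((D+B)\mathbf 1,\,C_w\mathbf 1)$, system (1) becomes

$$
\dot\zeta_i=-\dot P_i\zeta_i+f_i(\zeta),\qquad
f_i=\begin{cases}\delta_i+\zeta_i\big(-r_i+\sum_jG_{ij}\zeta_j\big),&i\le n,\\ -r_i+\sum_jG_{ij}\zeta_j,&i>n,\end{cases}\tag{3}
$$

where $s(0)=s^0\gg0$ and $v(0)=0$. We work with $Y=c^\top s=c^\top\mathbf 1-y$.

For $i\le n$, set $E_i=s_i^0e^{-P_i}$ and $\zeta_{i,0}=E_i$. For $i>n$, set $E_i=1$ and $\zeta_{i,0}=0$. Using an auxiliary variable $z$, define

$$
\zeta_{i,l+1}=E_i\int E_i^{-1}\,[z^l]f_i\Big(\sum_{h\le l}z^h\zeta_{\cdot,h}\Big),\qquad Y_l=\sum_{i\le n}c_i\zeta_{i,l}.\tag{4}
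$$

Each $Y_l$ is a finite linear combination of terms built from the $E_k^{\pm1}$ by products and exactly $l$ integrations. It depends on the initial state only through the $E_k$. In particular $Y_l=O(t^l)$, and variation of constants gives $Y=\sum_lY_l$ as formal power series in $t$.

A *geodesic* to a node $k$ of level $l$ is a sequence $\pi=(i_0,\dots,i_l)$ with $i_l=k$, $d_{i_h}=h$, and $G_{i_{h-1}i_h}>0$. Its weight is $W_\pi=c_{i_0}\prod_{h=1}^lG_{i_{h-1}i_h}>0$. For $k\in[n]$ and a function $Q$, define the nested integral

$$
\Psi_k[Q]=\sum_{\pi\text{ to }k}W_\pi\,E_{i_0}\int E_{i_1}\int\cdots\int E_kQ .
$$

For $l=0$, this means $c_kE_kQ$.

**Lemma 1.** We have $Y_l=\sum_{k\in[n]:\,d_k=l}\Psi_k[1]+Z_l$, where $Z_l$ involves only the $E_j$ with $d_j<l$.

*Proof:* We show by induction on $l$ that, apart from terms involving only levels below $d_i+l$,

$$
\zeta_{i,l}=\sum\Big(\prod_{h=1}^l G_{i_{h-1}i_h}\Big)E_{i_0}\int\cdots\int E_{i_l}.
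$$

The sum is over sequences with $i_0=i$, $d_{i_h}=d_i+h$, and $i_l\in[n]$. The case $l=0$ is immediate.

If $G_{ij}\ne0$, then $d_j\le d_i+1$. In (4), level $d_i+l+1$ can therefore enter only through $\zeta_{j,l}$ with $d_j=d_i+1$. For $i\le n$, this factor is multiplied by $\zeta_{i,0}=E_i$. In both layers its contribution is thus $G_{ij}E_i\int\zeta_{j,l}$, which completes the induction. Summing over the measured groups proves the lemma. $\square$

**Lemma 2.** Let $F=\sum_{k=1}^pW_ke^{-T_k(\tau)}$, where $1\le p\le n$ and $W_k\ne0$. Let the $T_k$ be distinct nonzero complex polynomials of degree at most $m$ that vanish at $0$. Then $F$ cannot have $mn^2$ consecutive zero Taylor coefficients at $0$.

*Proof:* The functions $1,e^{-T_1},\dots,e^{-T_p}$ are linearly independent. Consider the Wronskian operator

$$
\mathcal Lh=e^{\sum_kT_k}\operatorname{Wr}(e^{-T_1},\dots,e^{-T_p},h)=\sum_{i=0}^pg_ih^{(i)} .
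$$

The $g_i$ are polynomials of degree at most $\Delta=(m-1)p(p+1)/2$, and $g_p\ne0$. The kernel of $\mathcal L$ is spanned by the $e^{-T_k}$. Note that $p+\Delta\le mn^2$.

Suppose that $F=F_-+F_+$, where $F_-$ is a polynomial of degree less than $a$ and $F_+=O(\tau^{a+p+\Delta})$. Then $\mathcal LF_-$ has degree less than $a+\Delta$, while $\mathcal LF_+=O(\tau^{a+\Delta})$. Their sum vanishes, so $\mathcal LF_-=0$. The kernel contains no nonzero polynomial, so $F_-=0$.

Hence $F=O(\tau^{p+\Delta})$. Replacing one column of $\operatorname{Wr}(e^{-T_1},\dots,e^{-T_p})$ by the column of $F$ gives $g_p=O(\tau^{\Delta+1})$. This is impossible for a nonzero polynomial of degree at most $\Delta$. $\square$

Let $\mathbb L=\mathbb C((\epsilon^{1/q}))$, where the integer $q$ is enlarged when needed. From now on, $|a|=2^{-\operatorname{ord}_\epsilon a}$ denotes the non-Archimedean absolute value on $\mathbb L$. Thus $|\epsilon|=1/2$, and nonzero complex numbers have absolute value $1$. For a vector we take the maximum over its entries.

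For an initial contamination $w\in\mathbb L^m$, put

$$
M_l=\max\big\{1,\ |b_kA^{j-1}w|^{1/j}:\ k\in[n],\ d_k\le l,\ j\in[m]\big\},\qquad M(w)=\max_lM_l .
$$

By the Cayley–Hamilton theorem,

$$
|b_kA^{j-1}w|\le M_l^{\min(j,m)}\qquad(d_k\le l,\ j\ge1).\tag{5}
$$

**Lemma 3.** For all $K$, $|y^{(K)}(0;w)|\le M(w)^K$. If $M(w)>1$, then $|y^{(K)}(0;w)|>1$ for some $K\in[K_0]$, and $\limsup_K|y^{(K)}(0;w)|^{1/K}=M(w)$.

*Proof:* Choose $\mu\in\mathbb L$ with $|\mu|=M_l$, and substitute $t=\tau/\mu$ in $Y_l$. By (5), the series $P_k$ with $d_k\le l$ now have coefficients of absolute value at most $1$. Each integration contributes a factor $1/\mu$. Therefore

$$
|[t^K]Y_l|\le M_l^{K-l}\qquad(K\ge l),\tag{6}
$$

and the coefficient vanishes for $K<l$. This proves the first assertion.

Call $l$ a *jump* if $M_l>M_{l-1}$, where $M_{-1}=1$. At a jump, reduce the rescaled $P_k$ modulo positive powers of $\epsilon$. The reductions $\bar P_k$ vanish for $d_k<l$. For $d_k=l$, they are polynomials of degree at most $m$, and at least one is nonzero. By Lemma 1, $\mu^lY_l$ reduces to the $l$-fold integral of

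$$
\text{constant}+\sum_{k\in[n]:\,d_k=l}W_ke^{-\bar P_k},\qquad W_k>0 .
$$

Since the weights are positive, merging equal exponents causes no cancellation. By Lemma 2, equality holds in (6) for at least one of any $mn^2$ consecutive integers $K>l$.

If $l$ is not a jump, the bound in (6) equals $1$ or is strictly smaller than the bound for the preceding jump. If $M(w)>1$, there are between $1$ and $n$ jumps. For $K\ge n+m$, their functions $K\mapsto(K-l)\log M_l$ are positive and have distinct slopes. The maximum of these functions has at most $n-1$ corners.

Remove the corners from the integers in $[n+m,K_0]$. At least $mn^3$ integers remain, in at most $n$ runs, and on each run a single jump $l$ strictly dominates. Some run has length at least $mn^2$. For some $K$ in it,

$$
|y^{(K)}(0;w)|=M_l^{K-l}>1 .
$$

For all large $K$ the last jump dominates, which gives the limit superior. $\square$

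*Proof of Theorem 1:* Suppose that (2) has infinitely many solutions. The solution set then contains an affine algebraic curve. A branch of this curve at infinity gives a solution $w\in\mathbb C((\epsilon))^m$ with $|w|>1$. Observability implies $M(w)>1$. However, $y^{(K)}(0;w)\in\mathbb C$ for all $K\in[K_0]$, which contradicts Lemma 3.

The polynomials in (2) have degree at most $K_0$ in $w'$, because in (4) each factor $w'$ carries a factor $t$. By Bézout's inequality [21], a finite subset of $\mathbb C^m$ defined by polynomials of degree at most $K_0$ has at most $K_0^m$ points. $\square$

### Proof of Theorem 2

Let $\mathbb F\subset\mathbb R$ be the countable field generated by the entries of $D,G,c,x^0$. Call a vector *generic* if its entries are algebraically independent over $\mathbb F$. Almost every real vector is generic.

Fix a generic $u\in\mathcal C$. Then $b_ku>0$ whenever $b_k\ne0$, and $w=u/\epsilon$ is also generic. The polynomials $y^{(K)}(0;\cdot)$ have coefficients in $\mathbb F$. Hence all generic vectors have the same number of competitors over an algebraically closed field, and this number is finite by Theorem 1.

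It therefore suffices to count the competitors of $w$. They are algebraic over $\mathbb C(\epsilon)$. By the Newton–Puiseux theorem, they are convergent series in $\mathbb L^m$ for a suitable $q$. We will associate a different symmetry with each of them.

Suppose that $w'\in\mathbb L^m$ has $M(w')\le2$, and substitute $t=\epsilon\tau$. By (5), $P_k$ becomes a power series in $\epsilon^{1/q}$ with coefficients in $\mathbb C[\tau]$. Let $\bar P_k$ be its constant term, and let $\bar\Psi_k$ be $\Psi_k$ formed in the variable $\tau$ from the $\bar P_j$. The term $Y_l$ acquires a factor $\epsilon^l$. So $Y$ becomes a power series in $\epsilon^{1/q}$ whose coefficients are entire functions of $\tau$. We call it the *fast expansion*. It depends only on the output.

**Lemma 4.** (a) Let $\mathcal R$ be a $\mathbb C[\tau]$-algebra of entire functions that is closed under $\int$. Let $H$ be the set of $k\in[n]$ for which $e^{\bar P_k}$ is not a unit of $\mathcal R$. If $H$ is empty, all coefficients of the fast expansion lie in $\mathcal R$. Otherwise, let $l$ be the least level in $H$. Then the coefficient of $\epsilon^l$ equals $\sum_{k\in H:\,d_k=l}\bar\Psi_k[1]$ modulo $\mathcal R$.

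(b) Take $w'=w$. Let $b_k\ne0$, $l=d_k$, and $0\ne Q\in\mathbb C[\tau]$. The term of $\bar\Psi_k[Q]$ belonging to a geodesic $\pi$ equals

$$
Q_\pi(\tau)e^{-\gamma_\pi u\tau},\qquad \gamma_\pi=b_{i_0}+\dots+b_{i_l},
$$

plus polynomial multiples of $e^{-(b_{i_0}+\dots+b_{i_h})u\tau}$ with $h<l$. The leading term of the polynomial $Q_\pi$ is a positive multiple of that of $(-1)^lQ$.

*Proof:* (a) Every expression involving only groups outside $H$ has its coefficients in $\mathcal R$. By Lemma 1, this covers $Y_0,\dots,Y_{l-1}$ and all of $Y_l$ except the stated sum. The later $Y_j$ are $O(\epsilon^{l+1})$.

(b) Integrate from the inside outwards. Each integration divides the leading coefficient by a number $-(b_{i_h}+\dots+b_{i_l})u<0$. The constants of integration produce the other terms. $\square$

We split the proof of the theorem into six parts.

*Part 1: The exponents in the output.*

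Let $\Lambda$ be the additive group generated by $b_1,\dots,b_n$. It is free of finite rank, and $\gamma\mapsto\gamma u$ is injective on it. The coefficients of the fast expansion of $w$ lie in $\sum_{\gamma\in\Lambda}\mathbb C[\tau]e^{-\gamma u\tau}$. Let $\Sigma$ be the set of $\gamma$ that occur.

We claim that $\Sigma$ generates $\Lambda$. Suppose that it generates a proper subgroup $\Lambda_0$. Apply Lemma 4(a) with $\mathcal R=\sum_{\gamma\in\Lambda_0}\mathbb C[\tau]e^{-\gamma u\tau}$, so that $H=\{k:b_k\notin\Lambda_0\}$. By Lemma 4(b), each geodesic in the resulting sum contributes exactly one exponent outside $\Lambda_0$, namely $\gamma_\pi$. All these contributions have sign $(-1)^l$, so they cannot cancel. This contradicts $\Sigma\subset\Lambda_0$.

*Part 2: A competitor has linear exponents.*

Let $w'$ be a competitor of $w$. Lemma 3 gives $M(w')\le M(w)\le2$. We claim that its polynomials $\bar P_k$ have degree at most one.

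Otherwise, apply Lemma 4(a) with $\mathcal R=\sum_{\lambda\in\mathbb C}\mathbb C[\tau]e^{\lambda\tau}$. Then $H$ consists of the groups with $\deg\bar P_k\ge2$. The fast expansions of $w$ and $w'$ agree, so

$$
S=\sum_{k\in H:\,d_k=l}\bar\Psi_k[1]\in\mathcal R .
$$

For each geodesic in $S$, put $T_\pi=-\sum_h\bar P_{i_h}$. Exactly one summand, the last, is nonlinear. Choose a ray from $0$ on which the leading terms of all $T_\pi$, and of all their nonzero differences, have nonzero real part. Choose it so that this real part is positive for at least one $T_\pi$.

A geodesic with negative real part contributes at most exponential growth along the ray. For one with positive real part, $l$ integrations by parts give the contribution

$$
(\kappa_\pi+o(1))\,e^{T_\pi}\big/(dT_\pi/d\tau)^l,\qquad\kappa_\pi>0 .
$$

One of the polynomials $T_\pi$ dominates the others, and the contributions sharing it add up. So $S$ grows faster than every exponential. This contradicts $S\in\mathcal R$.

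Thus $\bar P_k=\lambda(b_k)\tau$, where $\lambda(\gamma)$ is the coefficient of $\epsilon^{-1}$ in $\gamma w'$. By Lemma 4(a), the image of the homomorphism $\lambda:\Lambda\to\mathbb C$ contains $\Sigma u$. By Part 1 it contains $\Lambda u$, which has the same rank as $\Lambda$. Hence $\lambda$ is injective, and

$$
|\gamma w'|=2\qquad(0\ne\gamma\in\Lambda).\tag{7}
$$

Moreover, $\Sigma'=\lambda^{-1}(\Sigma u)$ generates a subgroup of finite index in $\Lambda$. Define a bijection $\gamma\mapsto\gamma^*$ from $\Sigma'$ to $\Sigma$ by $\lambda(\gamma)=\gamma^*u$.

*Part 3: Comparison of amplitudes.*

For $1/2<\theta<1$, consider the series $a=\sum_ja_jt^j\in\mathbb L[[t]]$ with $|a_j|\theta^j\to0$. They form a Banach algebra under the Gauss norm $\|a\|=\max_j|a_j|\theta^j$, which is multiplicative [19]. We have $\|\dot a\|\le\|a\|/\theta$ and $\|\int a\|\le\theta\|a\|$.

Call $\theta$ *admissible* if $|b_kA^jw'|\theta^j<2$ for all $k$ and all $j\ge1$. By Part 2, these inequalities hold at $\theta=1/2$. By (5), the admissible values form a nonempty interval $(1/2,\theta_*)$, with $\theta_*\le1$.

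Fix an admissible $\theta$. Put $e_\gamma=e^{-\gamma\Phi w'}$ and $\phi_\gamma=\gamma e^{At}w'$. For $0\ne\gamma\in\Lambda$, equation (7) shows that $\phi_\gamma$ is a unit with $\|1/\phi_\gamma\|=1/2$. Differentiation verifies the identity

$$
\int ae_\gamma=\tilde ae_\gamma-\tilde a(0),\qquad
\tilde a=-\sum_{i\ge0}\Big(\frac1{\phi_\gamma}\frac d{dt}\Big)^i\frac a{\phi_\gamma}.\tag{8}
$$

The series converges because $2\theta>1$, and $\|\tilde a\|\le\|a\|/2\le\theta\|a\|$.

Evaluate (4) using (8) for $\gamma\ne0$ and ordinary integration for $\gamma=0$. This writes $Y_l$ as a finite sum $\sum_\gamma a_{l,\gamma}e_\gamma$ with $\|a_{l,\gamma}\|\le\theta^l$. Define the *amplitudes*

$$
a_\gamma(w')=\sum_la_{l,\gamma}.
$$

For each $\rho>0$, only finitely many amplitudes have norm at least $\rho$.

Under $t=\epsilon\tau$, an amplitude becomes a series in $\epsilon^{1/q}$ with polynomial coefficients. The series $e_\gamma$ becomes $e^{-\lambda(\gamma)\tau}$ times such a series. Thus $a_\gamma(w')e_\gamma$ is exactly the part of the fast expansion belonging to $e^{-\lambda(\gamma)\tau}$.

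The same construction applies to $w$, for which every $\theta$ is admissible. It follows that $a_\gamma(w')\ne0$ precisely when $\gamma\in\Sigma'$, and then

$$
a_\gamma(w')e^{-\gamma\Phi w'}=a_{\gamma^*}(w)e^{-\gamma^*\Phi w}.\tag{9}
$$

Take logarithmic derivatives. Multiplicativity of the norm gives $\|\gamma e^{At}w'-\gamma^*e^{At}w\|\le1/\theta$, that is,

$$
|\gamma A^jw'-\gamma^*A^jw|\le\theta^{-j-1}\qquad(\gamma\in\Sigma',\ j\ge0).\tag{10}
$$

Each $b_k$ is a rational combination of elements of $\Sigma'$. Hence $|b_kA^jw'|\theta^j\le\max(2\theta,1/\theta)$ for $j\ge1$. If $\theta_*<1$, this bound stays away from $2$ as $\theta\to\theta_*$. Some $\theta>\theta_*$ would then be admissible, which is a contradiction. So $\theta_*=1$, and letting $\theta\to1$ shows that the left side of (10) is at most $1$.

*Part 4: The matrix of a competitor.*

By observability, the rows $\gamma A^j$ with $\gamma\in\Sigma'$ have rank $m$. Choose a basis among them, and define a matrix $R$ over $\mathbb F$ by requiring $\gamma A^jR=\gamma^*A^j$ on this basis. Part 3 gives

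$$
|w'-Rw|\le1 .\tag{11}
$$

Comparing the coefficients of $\epsilon^{-1}$ now gives $(\gamma A^jR-\gamma^*A^j)u=0$ for all $\gamma\in\Sigma'$ and $j\ge0$. Since $u$ is generic, $\gamma A^jR=\gamma^*A^j$ holds for all of them. Consequently $\gamma^*=\gamma R$ and $RA=AR$. The rows $\gamma^*A^j$ also have rank $m$, so $R$ is invertible.

*Part 5: The matrix determines the competitor and lies in a finite group.*

By (11), $w'=\hat u/\epsilon$, where $|\hat u|\le1$ and $\hat u$ has the generic constant term $Ru$. In (8) we have $1/\phi_\gamma=\epsilon/(\gamma e^{At}\hat u)$, and every integration raises the total order in $(\epsilon,t)$. Therefore

$$
a_\gamma(\hat u/\epsilon)=\sum_{i,j\ge0}\alpha_{\gamma ij}(\hat u)\,\epsilon^it^j,
$$

where the $\alpha_{\gamma ij}$ are rational functions over $\mathbb F$ that do not depend on the competitor.

A nonzero rational function $\alpha$ over $\mathbb F$ is finite and nonzero at a generic point. Hence $|\alpha(\hat u)|=1$. Also $|\alpha(\hat u)-\alpha(\check u)|\le|\hat u-\check u|$ whenever $|\hat u-\check u|<1$. For competitors $w',w''$ with the same matrix $R$, we obtain

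$$
\|a_\gamma(w')\|=\|a_\gamma(w)\|,\qquad
\|a_\gamma(w'')-a_\gamma(w')\|\le\tfrac12|w''-w'|\,\|a_\gamma(w)\|.\tag{12}
$$

In particular, $\Sigma'=\Sigma$.

Put $\omega=w''-w'$. For $\gamma\in\Sigma$, write $a=a_\gamma(w')$ and $a+g=a_\gamma(w'')$. Applying (9) to both competitors gives

$$
\gamma e^{At}\omega=\frac{a\dot g-\dot ag}{a(a+g)} .
$$

By (12), the norm of this series is at most $|\omega|/(2\theta)$. Letting $\theta\to1$ yields $|\gamma A^j\omega|\le|\omega|/2$ for all $j$. These rows have rank $m$, so $|\omega|\le|\omega|/2$ and $\omega=0$. Thus distinct competitors have distinct matrices.

By (11), the series $e^{\gamma\Phi(w'-Rw)}$ has norm $1$. So (9) and (12) give $\|a_{\gamma R}(w)\|=\|a_\gamma(w)\|$ for $\gamma\in\Sigma$. Fix $\theta$, and choose $\rho>0$ so small that the finite set

$$
\Sigma_\rho=\{\gamma:\|a_\gamma(w)\|\ge\rho\}
$$

generates $\Lambda$. Every $R$ lies in the group $\mathcal G_0$ of invertible real matrices that commute with $A$ and permute $\Sigma_\rho$. By observability, an element of $\mathcal G_0$ is determined by its permutation. Hence $\mathcal G_0$ is finite.

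*Part 6: The matrix preserves $\mathcal C$.*

Suppose that $R\,\mathcal C\not\subset\mathcal C$. The convex cone $\mathcal C$ has nonempty interior, so there are a generic $\tilde u\in\mathcal C$ and a group $k$ with $b_kR\tilde u<0$. Some automorphism of $\mathbb C$ fixes $\mathbb F$ and sends $u$ to $\tilde u$. Applied to the coefficients of $w'$, it produces a competitor of $\tilde u/\epsilon$ with the same matrix. We may therefore assume that $\tilde u=u$.

The complex conjugate of $w'$ is a competitor with the same matrix. By Part 5, $w'$ has real coefficients. For small real $\epsilon>0$, we thus have real vectors $w=u/\epsilon$ and $w'=Ru/\epsilon+O(1)$ whose outputs agree near $t=0$. Choose $t_0,\alpha>0$ such that

$$
B_we^{At}u\ge0,\qquad b_ke^{At}Ru\le-\alpha\qquad(0\le t\le t_0).
$$

For the contamination $w$, the set $\{0\le s\le\mathbf 1,\ v\le0\}$ is invariant under (3) on $[0,t_0]$. The common output $Y$ is therefore analytic on $[0,t_0]$, and $Y\le c^\top\mathbf 1$ there.

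Now consider the solution for $w'$, as long as it exists in $[0,t_0]$. It satisfies $s\gg0$. Since $A$ is Metzler, $v$ is bounded below uniformly in $\epsilon$. Moreover,

$$
\frac d{dt}\log s_i\ge-\dot P_i-r_i+\sum_jG_{ij}\zeta_j,\tag{13}
$$

so for fixed $\epsilon$ each $s_i$ is bounded away from zero.

We first show that this solution exists on all of $[0,t_0]$. Otherwise some coordinate is unbounded on the interval of existence. Let $l$ be the least level of such a coordinate. Differentiating $Y$ along (3) gives

$$
Y^{(l)}=g_0+\sum_{j:\,d_j=l}g_j\zeta_j,\qquad
g_j=\sum_{\pi\text{ to }j}W_\pi\prod_{h<l,\ i_h\le n}s_{i_h},
$$

where $j$ ranges over both layers. Here $g_0$ is a polynomial in the derivatives of the $P_i$ and the coordinates of level below $l$, so it is bounded. Each $g_j$ lies between two positive constants, and each $\zeta_j$ is bounded below. Hence $Y^{(l)}$ is unbounded, contradicting analyticity on $[0,t_0]$.

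Call node $j$ *large* if $\epsilon\min_{[t_1,t_0]}\zeta_j\to\infty$ as $\epsilon\to0$, for every $t_1\in(0,t_0]$. By (13), $\log s_k(t)\ge\alpha t/\epsilon-O(1)$, so $k$ is large. If there is an edge from $j$ to $i$, then (13) and (3) give

$$
\begin{aligned}
\log s_i(t)&\ge G_{ij}\int_0^t\zeta_j(\sigma)\,d\sigma-O(1/\epsilon)&&(i\le n),\\
\zeta_i(t)&\ge G_{ij}\int_0^te^{G_{ii}(t-\sigma)}\zeta_j(\sigma)\,d\sigma-O(1)&&(i>n).
\end{aligned}
$$

In both cases, $i$ is large whenever $j$ is. By Assumption 2, some measured group is large. Then $Y(t_0)\to\infty$, contradicting $Y\le c^\top\mathbf 1$.

Thus $R\,\mathcal C\subset\mathcal C$, and equality follows because $R$ has finite order. The competitors therefore inject into the finite group of symmetries

$$
\mathcal G=\{R\in\mathcal G_0:R\,\mathcal C=\mathcal C\}.
$$

Finally, $\mathcal G$ permutes the $n_e$ extreme rays of the dual cone of $\mathcal C$, which is the pointed cone generated by the $b_k$. An element that fixes every ray fixes it pointwise, since it has finite order. Such an element satisfies $B_wA^jR=B_wA^j$ for all $j$, so it is the identity. Hence $\#\mathcal G\le n_e!$. $\square$

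### Proof of Corollary 1

Since $c\gg0$, Assumption 2 holds and all groups have level $0$. Let $w'$ be a competitor of $w$ with matrix $R$. The constant terms of the two fast expansions agree:

$$
\sum_kc_ks_k^0e^{-b_ku\tau}=\sum_kc_ks_k^0e^{-b_kRu\tau}.
$$

Hence $b\mapsto bR$ permutes the distinct nonzero profiles and preserves their total weights. These weights are distinct, so $B_wR=B_w$. Since $RA=AR$, observability gives $R=I$. By Part 5, $w'=w$. $\square$

### Proof of Theorem 3

At the given $x^0$, the gradients of the $y^{(K)}(0)$ are polynomials in $w^0$ over $\mathbb F$. Their rank is therefore the same at every generic $w^0$. It suffices to compute it over $\mathbb L$ at $w=u/\epsilon$.

Suppose that a nonzero vector $(\xi,\omega)\in\mathbb L^{n+m}$ is annihilated by all the gradients. The derivative of $E_k$ in this direction is $E_kQ_k$, where

$$
Q_k=-\xi_k/s_k^0-b_k\Phi(t)\omega .
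$$

By observability, the $Q_k$ do not all vanish. After substituting $t=\epsilon\tau$, each nonzero $Q_k$ has a leading term $\epsilon^{\nu_k}\bar Q_k(\tau)$, where $\bar Q_k$ is a nonzero polynomial. Let $J$ be the set of these $k$ for which $d_k+\nu_k$ is least.

By Lemma 1, the directional derivative of $Y_l$ is a sum of terms, each linear in one $Q_k$ with $d_k\le l$. Such a term has order at least $l+\nu_k$ in $\epsilon$. For $d_k=l$, the terms containing $Q_k$ add up to $\Psi_k[Q_k]$. The directional derivative of $Y$ is zero, so its coefficient of order $\min_k(d_k+\nu_k)$ gives

$$
\sum_{k\in J}\bar\Psi_k[\bar Q_k]=0.\tag{14}
$$

Under condition (b), equation (14) reads $\sum_{k\in J}c_ks_k^0\bar Q_ke^{-b_ku\tau}=0$. This is impossible because the exponents are distinct.

Under condition (a), the profiles form a basis of $\Lambda$. Choose $k\in J$ of greatest level. No geodesic to another element of $J$ passes through $k$. So the exponents in (14) that involve $b_k$ are exactly the $\gamma_\pi$ of geodesics to $k$. By Lemma 4(b), the leading terms of their polynomial coefficients are positive multiples of one common nonzero term. They cannot cancel, which contradicts (14). $\square$
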